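# Two slopes and facets: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Two Slope Theorem of Gomory and Johnson states that a subadditive minimal valid function on the reals (Mod 1) is a facet if it is continuous and consists of finitely many line segments with only two slopes. We give a short proof directly from the definitions. From a competing function we subtract a multiple of the given function and a linear function, and we show that nothing remains. The Interval Lemma and the system of equations for the slopes are not needed. The same subtraction gives a short proof of the known $(k+1)$-slope theorem for subadditive, minimal, piecewise linear functions that are genuinely $k$-dimensional.

## Background, earlier proofs, and what this paper adds

Gomory and Johnson proved in 1972 that minimal two-slope functions are extreme [2]. In [1, Theorem 5 and Appendix B] they showed that these functions are facets, in the sense that the paths lying on such a function determine it. This is the central general result of [1] on recognizing facets, and it is the theorem we prove here. Basu, Conforti, Cornuéjols and Zambelli [3] extended it to allow discontinuous competing functions. A textbook proof of extremality is in [4, Theorem 6.27]. Cornuéjols and Molinaro [5] generalized the theorem to two dimensions, and Basu, Hildebrand, Köppe and Molinaro [6] to all dimensions.

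The shortest proofs known to us, those of [1] and [4], follow one plan, which is described in [7]. The Interval Lemma shows that a competing function is piecewise linear with two unknown slopes. Equations for these slopes are then collected from the whole graph and shown to have only one solution. In [6] the construction of these equations is the hardest step, and it uses the Knaster–Kuratowski–Mazurkiewicz lemma.

We avoid this plan by making a subtraction at the outset. If $\pi$ is the given function and $\psi$ its competitor, we choose $a$ and $b$ so that
$$\psi(x)-a\pi(x)-bx$$
vanishes at one point on each side of the origin. This difference turns out to vanish everywhere, so there are no unknown slopes to solve for. The subtraction, together with a brief proof that minimality implies symmetry, is our contribution. The theorems themselves are not new.

In Section 1 we give the definitions and two short lemmas about paths. In Section 2 we prove the Two Slope Theorem, compare the proof with the earlier ones, and credit the ideas it borrows. These two sections use no quoted result. In Section 3 we carry the argument to $k$ dimensions, and in Section 4 we indicate its limits.

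## 1. Paths and facets

### 1.1. Definitions

Let $G$ be the reals (Mod 1), and fix a nonzero rhs element $u_0\in G$. A *path* is a finite list $(u_1,\dots,u_n)$ of elements of $G$ with sum $u_0$. Counting how often each element occurs gives the corresponding point of T-space. A path *lies on* a function $\psi$ if $\sum_i\psi(u_i)=1$. We write $P(\psi)$ for the set of these paths.

A function $\pi:G\to\mathbb R$ is *valid* if $\pi\ge0$, $\pi(0)=0$, $\pi(u_0)=1$, and $\sum_i\pi(u_i)\ge1$ for every path. It is *subadditive* if $\pi(u)+\pi(v)\ge\pi(u+v)$ for all $u,v$.

**Minimality Definition:** A continuous valid $\pi$ is *minimal* if no other continuous valid function is everywhere $\le\pi$.

**Facet Definition:** A valid $\pi$ is a *facet* if every valid $\psi$ with $P(\pi)\subseteq P(\psi)$ equals $\pi$.

Valid functions are required to be continuous in [1], but not in most later work. We have taken the weaker meaning of minimal and the stronger meaning of facet, so our results hold under either convention.

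### 1.2. Two lemmas on paths

The first lemma supplies paths that lie on $\pi$.

**Lemma 1.** *Symmetry Lemma: If $\pi$ is subadditive and minimal, then $\pi(u)+\pi(u_0-u)=1$ for all $u$.*

*Proof.* Let $\sigma(u)=\pi(u)+\pi(u_0-u)$, so that $\sigma\ge1$, and let $\pi_1=\pi/\sigma$. Then $\pi_1$ is continuous, $0\le\pi_1\le\pi$, and
$$\pi_1(u)+\pi_1(u_0-u)=1 .$$
In particular $\pi_1(0)=0$ and $\pi_1(u_0)=1$. Given a path, number its terms so that $\sigma(u_1)$ is largest. By subadditivity,
$$\sum_i\pi_1(u_i)\ \ge\ \frac{\sum_i\pi(u_i)}{\sigma(u_1)}\ \ge\ \frac{\pi(u_1)+\pi(u_0-u_1)}{\sigma(u_1)}=1 .$$
So $\pi_1$ is valid, and minimality gives $\pi=\pi_1$. ∎

The second lemma passes information from $\pi$ to a competitor.

**Lemma 2.** *Transfer Lemma: Let $\pi$ be subadditive and minimal, and let $\psi\ge0$ satisfy $P(\pi)\subseteq P(\psi)$. Then $\psi(u_0)=1$ and $\psi(u)+\psi(u_0-u)=1$, so that $0\le\psi\le1$. Moreover,*
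$$\pi(u)+\pi(v)=\pi(u+v)\quad\text{implies}\quad\psi(u)+\psi(v)=\psi(u+v).$$

*Proof.* The paths $(u_0)$ and $(u,u_0-u)$ lie on $\pi$, and hence on $\psi$. If $\pi(u)+\pi(v)=\pi(u+v)$, put $w=u_0-u-v$. Then $(u+v,w)$ and $(u,v,w)$ both lie on $\pi$, and hence on $\psi$. Subtract the two resulting equations. ∎

## 2. Two-slope facets

### 2.1. The theorem

We regard functions on $G$ as functions on $\mathbb R$ with period 1. We say that $\pi$ *has two slopes* if $\mathbb R$ is divided into closed intervals, finitely many per period, on each of which $\pi$ is affine, and exactly two slopes occur. The maximal such intervals are the *segments* of $\pi$.

**Theorem 1.** *Two Slope Theorem: Let $\pi$ be subadditive and minimal and have two slopes. If $\psi:G\to\mathbb R$ is nonnegative and $P(\pi)\subseteq P(\psi)$, then $\psi=\pi$. In particular, $\pi$ is a facet.*

*Proof.* Since $\pi$ is periodic and not constant, its slopes satisfy $s^+>0>s^-$. Since $\pi\ge0=\pi(0)$, the slope is $s^+$ just to the right of $0$ and $s^-$ just to the left. Let $\varepsilon$ be the length of the shortest segment.

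Call the move from $x$ to $x+h$ an *uphill step* if $|h|\le\varepsilon$, both points are in one segment, and $\pi(x+h)\ge\pi(x)$. Either that segment has slope $s^+$ and $h\ge0$, or it has slope $s^-$ and $h\le0$. In both cases $\pi(x+h)=\pi(x)+\pi(h)$.

(A) *Subtraction.* Choose $a$ and $b$ so that
$$d(x)=\psi(x)-a\pi(x)-bx$$
vanishes at $\varepsilon$ and at $-\varepsilon$. This is possible because $\pi(\varepsilon)+\pi(-\varepsilon)>0$: the condition $d(\varepsilon)+d(-\varepsilon)=0$ gives $a$, and then $d(\varepsilon)=0$ gives $b$. By the Transfer Lemma, $d$ is bounded on $[-\varepsilon,\varepsilon]$ and
$$d(x+h)=d(x)+d(h)\quad\text{for every uphill step.}\tag{1}$$

(B) *Doubling.* Let $v$ be $\varepsilon$ or $-\varepsilon$, and put $f(t)=d(tv)$ for $0\le t\le1$. Steps from $0$ toward $v$ are uphill, so $f(r+t)=f(r)+f(t)$ whenever $r,t\ge0$ and $r+t\le1$. Also $f(1)=0$. Let $M=\sup|f|$, which is finite. For $t\le\frac12$,
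$$|f(t)|=\tfrac12|f(2t)|\le\tfrac12M .$$
The same bound holds for $t\ge\frac12$, because $f(t)=-f(1-t)$. Hence $M=0$, and $d=0$ on $[-\varepsilon,\varepsilon]$.

(C) *Conclusion.* By (1) and (B), an uphill step does not change $d$. Every point of a segment is reached from its low end by finitely many uphill steps, so $d$ is constant on each segment. Neighboring segments share an endpoint, so $d=0$ everywhere. That is, $\psi(x)=a\pi(x)+bx$. Periodicity gives $b=0$, and $\psi(u_0)=\pi(u_0)=1$ gives $a=1$. ∎

*Remarks.* (1) We did not assume that $\psi$ is continuous, subadditive, minimal, or even valid. The breakpoints and $u_0$ may be irrational. (2) Extremality follows at once. If $\pi$ is the average of two valid functions, every path on $\pi$ lies on both, so both equal $\pi$.

### 2.2. Comparison with the earlier proofs

The table shows what has become of each part of the proof in [1].

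| Task | In [1] | Here |
|---|---|---|
| Obtain symmetry | Minimality Theorem, quoted from [2] and sketched for finite groups | Division by $\sigma$ |
| Pass from paths to equations | Equations Lemma and Facet Theorem | Two paths are compared |
| Find the shape of $\psi$ | Interval Lemma, quoted and applied to every segment | Doubling, at the origin only |
| Determine the slopes of $\psi$ | A system formed from the total segment lengths on each side of $u_0$, and the Conditions Lemma | Not needed |

The textbook proof [4] also uses the Minimality Theorem, the Interval Lemma, and the system of lengths.

Several ingredients of our proof come from earlier work.

- The Transfer Lemma uses the three-term paths of the Equations Lemma in [1], and the small steps along a segment appear in Appendix B of [1].
- Part (B) is a special case of the classical fact that bounded solutions of Cauchy's equation are linear. Subtracting a linear function is the usual way to prove that fact, and it is used for the Interval Lemma in [3].
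- Splitting off an interpolant is familiar from the perturbation methods surveyed in [8].
- The usual proof of symmetry, as in [4], scales $\pi$ down at a single point. The Symmetry Lemma scales at all points at once, which preserves continuity.

What we have not found in earlier work is the subtraction of $a\pi(x)+bx$. It matches both slopes of $\psi$ in advance, and this is what removes the last row of the table.

## 3. Higher dimensions

The saving is greater when there are several rows. Let $G=\mathbb R^k/\mathbb Z^k$, with $u_0\neq0$. The definitions and both lemmas of Section 1 carry over without change.

We call $\pi$ *piecewise linear* if $\mathbb R^k$ is covered by a locally finite family of closed $k$-dimensional convex polyhedra, the *cells*, on each of which $\pi$ is affine. Its gradients on the cells are its *slopes*. It is *genuinely $k$-dimensional* if there is no $h\ne0$ such that $\pi$ is constant on every line parallel to $h$.

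The next theorem is due to Basu, Hildebrand, Köppe and Molinaro [6, Theorem 7]. They do not list subadditivity as a hypothesis, since it is a classical consequence of minimality in their sense. The description of the slopes in part (A) and the continuity argument in part (D) have counterparts in [6, Lemmas 18 and 23]; for the latter see also [9]. Part (B) replaces their system of equations and its topological analysis.

**Theorem 2.** *$(k+1)$-Slope Theorem: If $\pi$ is subadditive, minimal, piecewise linear and genuinely $k$-dimensional, and has at most $k+1$ slopes, then it is a facet.*

*Proof.* Let $\psi$ be valid with $P(\pi)\subseteq P(\psi)$.

(A) *A simplex at the origin.* The slopes span $\mathbb R^k$, since $\pi$ would be constant along any direction orthogonal to all of them. By periodicity, the mean of $\nabla\pi$ over the unit cube is $0$, and this mean is a convex combination in which every slope has positive weight. So the origin is interior to the convex hull of the slopes. There are therefore exactly $k+1$ slopes $g_0,\dots,g_k$, and they are the vertices of a simplex.

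For $\delta>0$, the polar set
$$\Delta=\{h:\ g_i\cdot h\le\delta\text{ for all }i\}$$
is again a simplex with the origin in its interior. Number its vertices $v_0,\dots,v_k$ so that $g_i\cdot v_j=\delta$ for $i\ne j$. Any $k$ of these vertices form a basis of $\mathbb R^k$.

Fix a point $x$ interior to a cell of slope $g_i$. For small $h$, subadditivity gives
$$g_i\cdot h=\pi(x+h)-\pi(x)\le\pi(h).$$
Also, every small $h$ lies in a cell containing the origin, so $\pi(h)=g_i\cdot h$ for some $i$. Thus $\pi(h)=\max_i g_i\cdot h$ near the origin. Take $\delta$ so small that this holds on $\Delta$. Then $\pi(tv_j)=t\delta$ for $0\le t\le1$.

(B) *Subtraction and doubling.* Some affine function $x\mapsto a\delta+b\cdot x$ agrees with $\psi$ at the vertices of $\Delta$. Then
$$d(x)=\psi(x)-a\pi(x)-b\cdot x$$
vanishes at every $v_j$. By the Transfer Lemma, $f(t)=d(tv_j)$ is bounded and additive on $[0,1]$, and $f(1)=0$. The doubling argument of Theorem 1 gives $d(tv_j)=0$ for $0\le t\le1$.

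(C) *Inside a cell.* Suppose $x$ and $x+tv_j$ are in one cell of slope $g_i$, where $j\ne i$ and $0\le t\le1$. Then
$$\pi(x+tv_j)=\pi(x)+t\delta=\pi(x)+\pi(tv_j),$$
so $d(x+tv_j)=d(x)$ by the Transfer Lemma and (B). The $v_j$ with $j\ne i$ form a basis. Hence $d$ is locally constant, and therefore constant, on the interior of the cell.

(D) *Conclusion.* We check that $\psi$ is continuous. With $w=u_0-u-v$, validity and the Transfer Lemma give
$$\psi(u)+\psi(v)+\psi(w)\ge1=\psi(u+v)+\psi(w),$$
so $\psi$ is subadditive. By (B), $\psi(tv_j)=t\psi(v_j)\le t$ for $0\le t\le 1$. For $0<r\le1$, a point $h\in r\Delta$ has the form $\sum_jt_jv_j$ with $t_j\ge0$ and $\sum_jt_j=r$, so $\psi(h)\le r$. It follows that
$$|\psi(x+h)-\psi(x)|\le\max\{\psi(h),\psi(-h)\}\to0\quad\text{as }h\to0 .$$

So $d$ is continuous, and by (C) it is constant on each closed cell. By local finiteness it is locally constant on $\mathbb R^k$, and hence equal to $d(0)=0$. As before, periodicity gives $b=0$ and the value at $u_0$ gives $a=1$. ∎

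*Remark.* In [6], competing functions are defined on $\mathbb R^k$ and are not assumed to be periodic or normalized at $0$ and $u_0$. This makes no difference. The proof of the Transfer Lemma then gives $\psi(u+z)+\psi(u_0-u)=1$ for every $z\in\mathbb Z^k$, together with $\psi(u_0)=1$. So $\psi$ is periodic and $\psi(0)=0$.

## 4. Challenges

The subtraction has $k+1$ free parameters, one for each of the slopes that meet at the origin. It does not control a competitor on cells with additional slopes, such as those of the three-slope functions in [1]. We have also used local finiteness to pass from one cell to the next, so functions with infinitely many segments in a period are not covered. It would be useful to know how far the method can be extended in either direction.
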